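# The exact parameter range for semilocal convergence of a multiparametric family of Newton-like methods under majorant conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the iteration $w_{n+1}=w_n-H(L_f(w_n))f'(w_n)^{-1}f(w_n)$, where $H(t)=1+\frac t2+\sum_{m\ge2}S_mt^m$ is a real power series with positive radius of convergence. We prove that the majorant conditions of Ling and Xu guarantee convergence, for all operators in all Banach spaces, if and only if $0\le S_m\le\frac12$ for every $m$. In this range the parameters need not be monotone and the majorizing function may have a double zero. When the zero is simple, we find the best asymptotic Q-cubic constant. If a single parameter $S_p$ lies outside $[0,\frac12]$, we construct an operator in dimension $p+3$ that satisfies the majorant conditions and whose iterates cycle. For arbitrary real parameters we prove convergence under an explicit extra restriction on the initial residual. These results correct and sharpen a theorem of Kumari and Parida.

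*Keywords:* Newton-like methods, semilocal convergence, majorant conditions, majorizing sequence, Kantorovich-type assumption, Smale-type assumption.

*MSC:* 65J15, 65H10, 47J25.

## 1. Introduction

Let $W_1,W_2$ be real Banach spaces, $\Omega\subseteq W_1$ an open set and $f:\Omega\to W_2$ an operator of class $C^2$. Many integral equations, boundary value problems and algebraic systems lead to the equation
$$f(w)=0.\tag{1.1}$$
A semilocal theorem deduces the existence of a solution $\sigma$, and the convergence of an iteration to it, from information around the starting point $w_0$. The model is Kantorovich's theorem for Newton's method [11].

Write $\Gamma_n=f'(w_n)^{-1}$ and $L_f(w)=f'(w)^{-1}f''(w)\big(f'(w)^{-1}f(w),\cdot\big)$. Following Gander's description of scalar third-order methods [4], Hernández and Romero [8] considered the family
$$w_{n+1}=w_n-H(L_f(w_n))\Gamma_nf(w_n),\qquad n\ge0,\tag{1.2}$$
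$$H(t)=1+\frac t2\Lambda(t)=1+\frac t2+\sum_{m\ge2}S_mt^m.\tag{1.3}$$
As in [12], we call (1.2) the modified Newton-like (MNL) method. Throughout, the $S_m$ are real and (1.3) has radius of convergence $r>0$. The methods of Chebyshev, Halley and super-Halley correspond to $S_m=0$, $S_m=2^{-m}$ and $S_m=\frac12$.

Suppose that $\Gamma_0$ exists and that $B(w_0,\wp)\subseteq\Omega$, where $0<\wp\le\infty$. We call $g\in C^2[0,\wp)$ a *majorant* of $f$ at $w_0$ if
$$\|\Gamma_0[f''(v)-f''(w)]\|\le g''(\|v-w\|+\|w-w_0\|)-g''(\|w-w_0\|)\tag{1.4}$$
whenever $\|v-w\|+\|w-w_0\|<\wp$, if
$$\|\Gamma_0f(w_0)\|\le g(0),\qquad\|\Gamma_0f''(w_0)\|\le g''(0),\tag{1.5}$$
and if the following hold:

**I.** $g(0)>0$ and $g'(0)=-1$.

**II.** $g''$ is convex and nondecreasing on $[0,\wp)$, and positive on $(0,\wp)$.

**III.** $g$ has a zero in $(0,\wp)$. The least one is denoted by $\bar\alpha$.

We call the majorant *strict* if also $g''(0)>0$, $g''$ is strictly increasing and $g'(\bar\alpha)<0$.

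Ling and Xu [14] introduced strict majorants, adapting the approach of Ferreira and Svaiter [3] to Newton's method, and proved the convergence of Halley's method under them. Gutiérrez and Hernández [5] gave a Kantorovich-type theorem for the Chebyshev–Halley subfamily. Hernández and Romero [8, 9, 10] studied (1.2) under Lipschitz-type and $\omega$-conditions on $f''$. The coefficients in their theory are nonnegative and nonincreasing (see the account in [14, Section 6]). Further sufficient conditions for third-order methods appear in [1, 2, 13].

Kumari and Parida [12, Theorem 2.1] state that a strict majorant ensures the convergence of (1.2) for all nonnegative parameters. Some restriction is needed, because the first step of their majorizing sequence tends to infinity with $S_2$. The residual formula in their Lemma 2.7 is quoted from the analysis of Halley's method and does not hold for the whole family.

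Here we determine exactly when the theorem is true. The answer is
$$0\le S_m\le\tfrac12\qquad\text{for all }m\ge2.\tag{1.6}$$
Under (1.6) we prove convergence for every majorant, strict or not, with no monotonicity of the parameters. If (1.6) fails at even one index, by any amount, the method can cycle under a strict majorant. We know of no earlier necessary and sufficient condition for this family. We also obtain sharp error estimates under (1.6), and a sufficient convergence criterion for all other parameters.

Subsection 1.1 contains two auxiliary lemmas. Section 2 contains the main theorem and its proof, followed by the error estimates, the criterion for arbitrary parameters and uniqueness. Special cases and examples are in Section 3.

### 1.1. Notation and auxiliary results

We write $B(w,\rho)$ and $\bar B(w,\rho)$ for open and closed balls, $t_+=\max\{t,0\}$, and $D^-$ for the left derivative. The sequence (1.2) is *well defined* if, for all $n$, we have $w_n\in\Omega$, the bounded inverse $\Gamma_n$ exists, and the series $H(L_f(w_n))$ converges in norm. The following facts on convex functions are standard.

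**Lemma 1.1.** *Let $k$ be convex on $[0,\wp)$.*

(i) *For fixed $s\ge0$, the increment $k(t+s)-k(t)$ is nondecreasing in $t$.*

(ii) *If $k(0)=0$, then $k(\theta s)\le\theta k(s)$ for $0\le\theta\le1$.*

(iii) *If $0\le t\le t+s\le a$ and $0<a<\wp$, then $k(t+s)-k(t)\le sD^-k(a)$.*

Put
$$P(t)=\sum_{m\ge2}\left(\tfrac12-S_m\right)t^m,\qquad\text{so that}\qquad H(t)+P(t)=1+\frac t{2(1-t)}.$$
Condition (1.6) says that both $H$ and $P$ have nonnegative coefficients.

**Lemma 1.2.** *Let $M:X\times X\to X$ be a bounded symmetric bilinear map on a Banach space $X$. Let $u\in X$ and $L=M(u,\cdot)$, with $\|L\|<\min\{1,r\}$. Then for all $d\in X$,*
$$u-d+\tfrac12M(d,d)=(I-L)\big[H(L)u+P(L)u-d\big]+\tfrac12M(d-u,d-u).\tag{1.7}$$

**Proof.** With $z=d-u$, both sides equal $\frac12Lu-(I-L)z+\frac12M(z,z)$. □

For $P=0$ and $d=H(L)u$, this is the familiar residual formula of the super-Halley method (cf. [6]).

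## 2. Main Result

The MNL method applied to $g$ is
$$\alpha_0=0,\qquad\alpha_{n+1}=\Phi_g(\alpha_n),\qquad\Phi_g(\alpha)=\alpha-H(L_g(\alpha))\frac{g(\alpha)}{g'(\alpha)},\qquad L_g=\frac{gg''}{g'^2}.$$

**Theorem 2.1.**

**(A)** *Assume (1.6), and let $g$ be a majorant of $f$ at $w_0$. Then $\{\alpha_n\}$ is well defined and increases strictly to $\bar\alpha$. The sequence (1.2) is well defined, lies in $B(w_0,\bar\alpha)$ and converges to a solution $\sigma\in\bar B(w_0,\bar\alpha)$ of (1.1). For all $n\ge0$,*
$$\|w_{n+1}-w_n\|\le\alpha_{n+1}-\alpha_n,\qquad\|\sigma-w_n\|\le\bar\alpha-\alpha_n\le\left(\tfrac38\right)^n\bar\alpha.\tag{2.1}$$

**(B)** *Assume that $S_p\notin[0,\frac12]$ for some $p\ge2$. There is a real normed space $W$ of dimension $p+3$ in which the following hold, with $w_0=0$ and $\wp=\infty$.*

(B1) *Some $C^2$ operator $f:W\to W$ has a cubic polynomial as a strict majorant, and $\{\alpha_n\}$ increases to $\bar\alpha$, but some iterate lies outside $\bar B(w_0,\bar\alpha)$.*

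(B2) *Some $C^2$ operator $\tilde f:W\to W$ has a strict majorant, and its MNL sequence is well defined, periodic and not constant.*

**Remark 2.2.** A direct expansion of $f(w_{n+1})$ contains the series $(1-t)P(t)=\sum_{m\ge2}(S_{m-1}-S_m)t^m$, where $S_1=\frac12$, evaluated at $L=L_f(w_n)$. Its termwise estimate agrees with the scalar expression only for nonincreasing parameters. We estimate the next Newton correction instead. The factor $I-L$ then cancels against the same factor in $f'(w_{n+1})$, and only $P$ remains.

The next three lemmas prepare part (A). In them $g$ is a majorant of $f$, but the first inequality of (1.5) is not used. For $0\le\alpha<\bar\alpha$, convexity gives $g'(\alpha)\le-g(\alpha)/(\bar\alpha-\alpha)<0$. We set
$$\varepsilon=\bar\alpha-\alpha,\qquad\eta=\eta(\alpha)=\frac{g(\alpha)}{|g'(\alpha)|},\qquad b=\frac{g''(\alpha)}{|g'(\alpha)|},\qquad\ell=b\eta=L_g(\alpha),$$
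and define $R$ on $[0,\wp-\alpha)$ by
$$\frac{g(\alpha+s)}{|g'(\alpha)|}=\eta-s+\tfrac12bs^2+R(s).\tag{2.2}$$
Then $R(0)=R'(0)=R''(0)=0$, and $R''$ is convex and nondecreasing. Integrating Lemma 1.1(ii) gives, for $0\le\theta\le1$,
$$R'(\theta s)\le\theta^2R'(s),\qquad R(\theta s)\le\theta^3R(s),\qquad0\le R(s)\le\tfrac13sR'(s).\tag{2.3}$$

**Lemma 2.3.** *For $0\le\alpha<\bar\alpha$ we have $0<\eta<\varepsilon$ and $0\le\ell\le\frac12$. If (1.6) holds, then $0<\bar\alpha-\Phi_g(\alpha)\le\frac38\varepsilon$.*

**Proof.** Taking $s=\varepsilon$ in (2.2) gives $\varepsilon-\eta=\frac12b\varepsilon^2+R(\varepsilon)$, which is positive by II. With $x=b\varepsilon$ we get $\ell\le x-\frac12x^2\le\frac12$.

Assume (1.6). By (2.2) and Lemma 1.2 with $X=\mathbb R$,
$$\bar\alpha-\Phi_g(\alpha)=\varepsilon-H(\ell)\eta=P(\ell)\eta+\frac{\frac12b(\varepsilon-\eta)^2+R(\varepsilon)}{1-\ell}.\tag{2.4}$$
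This is positive, since $b>0$ or $R(\varepsilon)>0$.

The inequality $g'(\bar\alpha)\le0$ means that $x+R'(\varepsilon)\le1$. Hence $0\le x\le1$ and, by (2.3), $\eta/\varepsilon\ge1-\frac x2-\frac{1-x}3=\frac{4-x}6$. Therefore
$$\frac{H(\ell)\eta}\varepsilon\ge\frac\eta\varepsilon+\frac x2\Big(\frac\eta\varepsilon\Big)^2\ge\frac{4-x}6+\frac{x(4-x)^2}{72}.$$
The last function is concave on $[0,1]$, with endpoint values $\frac23$ and $\frac58$. So it is at least $\frac58$. □

**Lemma 2.4.** *Let $\|w-w_0\|\le\alpha<\bar\alpha$. Then $\Gamma=f'(w)^{-1}$ exists. Put $u=-\Gamma f(w)$ and $M=-\Gamma f''(w)$, so that $L_f(w)=M(u,\cdot)$. For $\|d\|<\wp-\alpha$, define $E(d)$ by*
$$-\Gamma f(w+d)=u-d+\tfrac12M(d,d)+E(d).\tag{2.5}$$
*Then $\|M\|\le b$, $\|E(d)\|\le R(\|d\|)$ and $\|E'(d)\|\le R'(\|d\|)$.*

**Proof.** The first step is as in [14]. By (1.4) and (1.5), $\|\Gamma_0f''(v)\|\le g''(\|v-w_0\|)$ on $B(w_0,\wp)$. Integration gives
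$$\|I-\Gamma_0f'(v)\|\le1+g'(\|v-w_0\|).\tag{2.6}$$
By Banach's lemma, $\Gamma$ exists and $\|\Gamma f'(w_0)\|\le1/|g'(\alpha)|$. Thus $\|M\|\le b$.

Next, $E''(d)=-\Gamma[f''(w+d)-f''(w)]$. So (1.4) and Lemma 1.1(i) give $\|E''(d)\|\le R''(\|d\|)$. Since $E(0)=0$ and $E'(0)=0$, the remaining bounds follow by integration. □

We now show that sets of the kind used for Newton's method in [3] are carried into one another by the MNL step.

**Lemma 2.5.** *Assume (1.6). Let $\|w-w_0\|\le\alpha<\bar\alpha$ and $\|f'(w)^{-1}f(w)\|\le\theta\eta(\alpha)$, where $0\le\theta\le1$. Then the MNL successor $w^+$ of $w$ is defined and, with $\alpha^+=\Phi_g(\alpha)$,*
$$\|w^+-w\|\le\theta(\alpha^+-\alpha),\qquad\|f'(w^+)^{-1}f(w^+)\|\le\theta^3\eta(\alpha^+).$$

**Proof.** Use the notation of Lemma 2.4 and let $L=L_f(w)$. Then $\|L\|\le\theta\ell\le\frac12$. Put
$$d=H(L)u=w^+-w,\qquad v=d-u,\qquad s=H(\ell)\eta=\alpha^+-\alpha,\qquad y=s-\eta.$$
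Since $H$ and $P$ have nonnegative coefficients,
$$\|d\|\le\theta s,\qquad\|v\|\le\theta^2y,\qquad\|P(L)u\|\le\theta^3P(\ell)\eta.\tag{2.7}$$
From (2.5), its derivative and (1.7), we obtain
$$-\Gamma f(w^+)=(I-L)z,\qquad\Gamma f'(w^+)=(I-L)(I-K),$$
where
$$z=P(L)u+(I-L)^{-1}\big[\tfrac12M(v,v)+E(d)\big],\qquad K=(I-L)^{-1}\big[M(v,\cdot)+E'(d)\big].$$
In the same way, (2.2) gives
$$\frac{g(\alpha^+)}{|g'(\alpha)|}=(1-\ell)\hat z,\qquad\frac{-g'(\alpha^+)}{|g'(\alpha)|}=(1-\ell)(1-\hat K),$$
where
$$\hat z=P(\ell)\eta+\frac{\frac12by^2+R(s)}{1-\ell},\qquad\hat K=\frac{by+R'(s)}{1-\ell}.$$
By Lemma 2.3, $g'(\alpha^+)<0$, so $\hat K<1$. Lemma 2.4, (2.3) and (2.7) give $\|z\|\le\theta^3\hat z$ and $\|K\|\le\hat K$. Consequently
$$\|f'(w^+)^{-1}f(w^+)\|=\|(I-K)^{-1}z\|\le\frac{\theta^3\hat z}{1-\hat K}=\theta^3\eta(\alpha^+).\qquad□$$

The next three lemmas prepare part (B), and in them $S_p\notin[0,\frac12]$. We shall arrange that one coordinate of $w_1$ falls outside the segment between its starting value and its value at the solution. A perturbation placed there gives the error a small imaginary part. Each later step roughly triples the argument of the error, as is usual near a superattracting fixed point [15], until an iterate lands beyond $\bar\alpha$.

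For small $a>0$, put
$$\mu=6(1+|S_2|),\qquad\beta=a-\frac{a^2}2-\frac{\mu a^3}6,\qquad g(t)=\beta-t+\frac{t^2}2+\frac{\mu t^3}6.\tag{2.8}$$

**Lemma 2.6.** *Let $a>0$ be small enough. Then $g$ satisfies I–III and the strictness conditions, with $\bar\alpha=a$. For complex $\zeta$ with $|\zeta|\le a$, and $c=a-\zeta$, we have $g'(c)\ne0$, $|L_g(c)|<r$, $\Lambda(L_g(c))\ne0$ and*
$$a-\Phi_g(a-\zeta)=\zeta^3Q(\zeta).$$
*Here $Q$ is holomorphic near the disc $|\zeta|\le a$ and real for real $\zeta$. On this disc,*
$$\operatorname{Re}Q>0,\qquad a^2|Q|\le\tfrac12,\qquad a|Q'|\le|Q|.\tag{2.9}$$
*In particular, $0<a-\alpha_{n+1}\le\frac12(a-\alpha_n)$ for all $n$.*

**Proof.** We have $g(a)=0$, and $g'<0$ on $[0,a]$ for small $a$. This gives the first claim.

Regard $(\zeta,a)$ as a point near the origin of $\mathbb C^2$. At the origin, $g'(c)=-1$ and $L_g(c)=0$. So $a-\Phi_g(a-\zeta)$ is holomorphic there. By Lemma 1.2 with $X=\mathbb C$, identity (2.4) holds with
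$$\varepsilon=\zeta,\qquad\eta=-\frac{g(c)}{g'(c)},\qquad b=-\frac{g''(c)}{g'(c)},\qquad R(\varepsilon)=-\frac{\mu\zeta^3}{6g'(c)}.$$
Since $\eta=\zeta+O(\zeta^2)$, it gives
$$a-\Phi_g(a-\zeta)=\left[\left(\tfrac12-S_2\right)\frac{g''(a)^2}{g'(a)^2}-\frac\mu{6g'(a)}\right]\zeta^3+O(\zeta^4).$$
Thus $Q$ is holomorphic in $(\zeta,a)$, and its value at the origin is $\frac12-S_2+\frac\mu6\ge\frac32$. The stated properties follow by continuity. □

Fix such an $a$. Let $W=\mathbb R^{p+1}\times\mathbb C$, regarded as a real space. For $w=(x_0,\dots,x_p,y)$, set
$$\|w\|=\sum_{j=0}^p|x_j|+|y|,\qquad\phi(w)=\sum_{j=0}^px_j+y\in\mathbb C.$$
Then $|\phi(w)|\le\|w\|$. We write $x_j(\cdot)$ for the real coordinate functionals and $\mathbf e_0,\dots,\mathbf e_p$ for the corresponding unit vectors.

Let $\xi=S_p\beta^{p+1}$ and $\xi^*=\frac12\beta^{p+1}$, so that $\xi\notin[0,\xi^*]$. Let $\varsigma=1$ if $\xi>\xi^*$, and $\varsigma=-1$ if $\xi<0$. For $0\le\delta<\operatorname{dist}(\xi,[0,\xi^*])$, put
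$$\chi(x)=\frac\varsigma6\big(\varsigma(x-\xi)+\delta\big)_+^3.$$
This $C^2$ function vanishes near $[0,\xi^*]$. Its second derivative is nondecreasing and $1$-Lipschitz, and
$$\chi(\xi)=\varsigma\delta^3/6,\qquad\chi'(\xi)=\delta^2/2,\qquad\chi''(\xi)=\varsigma\delta.\tag{2.10}$$
With $q_1=\frac12x_0^2$ and $q_j=x_0x_{j-1}$ for $2\le j\le p$, define
$$f(w)=\Big(x_0-\beta,\ x_1-q_1,\ \dots,\ x_p-q_p,\ \ y+\sum_{j=1}^pq_j-\frac{\phi(w)^2}2-\frac{\mu\phi(w)^3}6+(1+i)\chi(x_p)\Big).\tag{2.11}$$
Adding the components gives
$$\phi(f(w))=-g(\phi(w))+(1+i)\chi(x_p).\tag{2.12}$$

**Lemma 2.7.** *For every such $\delta$, the polynomial (2.8) is a strict majorant of (2.11) at $w_0=0$, with $\wp=\infty$.*

**Proof.** We have $f(0)=-\beta\mathbf e_0$ and $f'(0)=I$. The unit ball of $W$ is the absolutely convex hull of
$$\mathcal E=\{\mathbf e_0,\dots,\mathbf e_p\}\cup\{(0,\dots,0,y):|y|=1\}.$$
So it suffices to estimate bilinear maps on pairs $h,k\in\mathcal E$.

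If $\{h,k\}=\{\mathbf e_0,\mathbf e_{j-1}\}$ with $1\le j\le p$, then $-f''(0)(h,k)=\mathbf e_j$. For every other pair, $-f''(0)(h,k)=(0,\dots,0,\phi(h)\phi(k))$. Hence $\|f''(0)\|=1$, and (1.5) holds.

Let $z=v-w$. Only the last component of $[f''(v)-f''(w)](h,k)$ can be nonzero, and it equals
$$-\mu\phi(z)\phi(h)\phi(k)+(1+i)\nu\,x_p(z)x_p(h)x_p(k),$$
where $\nu\in[0,1]$ is a difference quotient of $\chi''$. The second term vanishes unless $h=k=\mathbf e_p$. In that case it changes the coefficient of $x_p(z)$ from $-\mu$ to $-\mu+(1+i)\nu$, and
$$|-\mu+(1+i)\nu|^2=\mu^2-2\nu(\mu-\nu)\le\mu^2.$$
In all cases the modulus is at most $\mu\|z\|$. This is (1.4). □

**Lemma 2.8.** *There is $\delta_0>0$ such that, for $0\le\delta\le\delta_0$, the MNL sequence of (2.11) from $w_0=0$ is well defined. The numbers $\zeta_n(\delta)=a-\phi(w_n)$ are continuous in $\delta$ and satisfy*
$$0<|\zeta_n|\le a,\qquad\zeta_{n+1}=\zeta_n^3Q(\zeta_n)\qquad(n\ge2).$$
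*Moreover, $\operatorname{Re}\zeta_2>0$ on $[0,\delta_0]$, $\zeta_2(0)$ is real, and $\zeta_2(\delta_0)$ is not real.*

**Proof.** At $w_0$ the Newton correction is $u=\beta\mathbf e_0$, and $L=L_f(w_0)$ has norm $\beta=L_g(0)<r$. The formula for $f''(0)$ gives $L^mu=\beta^{m+1}\mathbf e_m$ for $m\le p$, and $L^mu=(0,\dots,0,\beta^{m+1})$ for $m>p$. Therefore
$$x_0(w_1)=\beta,\qquad x_p(w_1)=\xi,\qquad\phi(w_1)=\beta H(\beta)=\alpha_1.$$

We next compute a step from any $w$ with $x_0=\beta$ and $g'(c)\ne0$, where $c=\phi(w)$. The first $p+1$ components of $f$ form a triangular system in $x_0,\dots,x_p$ with unit diagonal. Together with (2.12), this shows that $f'(w)$ is invertible. Let $u=-f'(w)^{-1}f(w)$ and $L=L_f(w)$.

We have $x_0(u)=0$, and the first $p+1$ components of $f$ are affine on the hyperplane $x_0=\beta$. Hence they vanish at $w+u$, which means that $x_j(w+u)=\frac12\beta^{j+1}$ for $1\le j\le p$. Put $d=x_p(u)=\xi^*-x_p$. By (2.12),
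$$\phi(u)=\frac{-g(c)+(1+i)\big(\chi(x_p)+\chi'(x_p)d\big)}{g'(c)}.$$

Consider the relation $f'(w)Lh=-f''(w)(u,h)$. It gives $x_0(Lh)=0$ for every $h$. If $x_0(h)=0$, then $q_j''(u,h)=0$ for all $j$. In that case $Lh\in\{0\}\times\mathbb C$ and, by (2.12),
$$\phi(Lh)=\lambda\phi(h)+\frac{(1+i)\chi''(x_p)\,d\,x_p(h)}{g'(c)},\qquad\lambda=-\frac{g''(c)\phi(u)}{g'(c)}.$$
Thus $L^2$ maps $W$ into $\{0\}\times\mathbb C$, where $L$ acts as multiplication by $\lambda$. If $|\lambda|<r$, the series $H(L)$ converges, and the successor $w^+$ satisfies $x_0(w^+)=\beta$, $x_p(w^+)=\xi^*$ and
$$\phi(w^+)=c+H(\lambda)\phi(u)+\frac{(1+i)\Lambda(\lambda)\chi''(x_p)d^2}{2g'(c)}.\tag{2.13}$$

Take $w=w_1$. By (2.10), $\phi(u)=-g(\alpha_1)/g'(\alpha_1)+O(\delta^2)$ and $\lambda=L_g(\alpha_1)+O(\delta^2)$. So $w_2$ is defined for small $\delta$, the number $\phi(w_2)$ is continuous in $\delta$, and
$$\phi(w_2)=\alpha_2+(1+i)\,\frac{\varsigma\Lambda(L_g(\alpha_1))(\xi^*-\xi)^2}{2g'(\alpha_1)}\,\delta+O(\delta^2).$$
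The fraction is real and nonzero, and $0<a-\alpha_2\le a/4$. Hence any small $\delta_0>0$ gives the claims about $\zeta_2$.

For $n\ge2$ we have $x_p(w_n)=\xi^*$, near which $\chi$ vanishes. Then (2.13) reads $\phi(w_{n+1})=\Phi_g(\phi(w_n))$, and Lemma 2.6 completes the induction. □

### 2.1. Proof of Theorem 2.1

**Proof of (A).** Lemma 2.3 gives the claims about $\{\alpha_n\}$. By (1.5), Lemma 2.5 and induction, $\{w_n\}$ is well defined and $\|w_n-w_0\|\le\alpha_n$. Moreover, the numbers $\theta_n=\|\Gamma_nf(w_n)\|/\eta(\alpha_n)$ satisfy
$$\theta_{n+1}\le\theta_n^3\le1,\qquad\|w_{n+1}-w_n\|\le\theta_n(\alpha_{n+1}-\alpha_n).\tag{2.14}$$
So $\{w_n\}$ converges to some $\sigma\in\bar B(w_0,\bar\alpha)\subset\Omega$, and (2.1) holds. Finally, $\|f(w_n)\|\le\|f'(w_n)\|(\bar\alpha-\alpha_n)\to0$, so $f(\sigma)=0$.

**Proof of (B1).** Take $f$ from (2.11). With $\operatorname{Arg}$ denoting the principal argument, define on $[0,\delta_0]$
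$$\vartheta_2=\operatorname{Arg}\zeta_2,\qquad\vartheta_{n+1}=3\vartheta_n+\operatorname{Arg}Q(\zeta_n).$$
By Lemma 2.8 and (2.9), $\vartheta_n$ is an argument of $\zeta_n$, is continuous in $\delta$, and vanishes at $\delta=0$.

The function $Q$ is positive on $[-a,a]$. Integrating $Q'/Q$ along the segment from $\operatorname{Re}\zeta_n$ to $\zeta_n$ therefore gives
$$|\operatorname{Arg}Q(\zeta_n)|\le\frac{|\operatorname{Im}\zeta_n|}a\le|\sin\vartheta_n|\le|\vartheta_n|.$$
Hence $|\vartheta_{n+1}|\ge2|\vartheta_n|$. Since $\vartheta_2(\delta_0)\ne0$, there is an $n$ with $|\vartheta_n(\delta_0)|>\pi$. By continuity, $|\vartheta_n(\delta)|=\pi$ for some $\delta\in(0,\delta_0)$. For this $\delta$ the number $\zeta_n$ is real and negative, so
$$\|w_n\|\ge\phi(w_n)=a-\zeta_n>a=\bar\alpha.$$
Lemmas 2.6 and 2.7 give the other claims of (B1).

**Proof of (B2).** Keep this $\delta$. Let $N$ be the first index with $\|w_N\|>a$, and choose $\tau$ with $a<\tau<\|w_N\|$. Let $\psi:W\to\mathbb R$ be smooth and compactly supported, equal to $1$ near $w_N$ and to $0$ on $\bar B(0,\tau)$. Put
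$$F(w)=\psi(w)\big(w-f(w)\big),\qquad\tilde f=f+F.$$
Since $f''$ is Lipschitz, $F''$ is Lipschitz with some constant $\mu_1$. We claim that
$$\|F''(v)-F''(w)\|\le\mu_1\big[(\|w\|+\|v-w\|-\tau)_+-(\|w\|-\tau)_+\big].$$
If $\|w\|\ge\tau$, this is the Lipschitz bound. Otherwise $F''$ vanishes on the initial part of the segment from $w$ to $v$ of length $\min\{\|v-w\|,\tau-\|w\|\}$, and we apply the Lipschitz bound to the rest.

It follows that $\tilde g(t)=g(t)+\frac{\mu_1}6(t-\tau)_+^3$ is a strict majorant of $\tilde f$ on $[0,\infty)$. The operators $f$ and $\tilde f$ agree near $w_0,\dots,w_{N-1}$, so they produce the same iterates up to $w_N$. Near $w_N$ we have $\tilde f(w)=w$, so the next iterate is $0=w_0$. As $w_N\ne w_0$, the sequence is periodic and not constant. □

We turn to error estimates. The factor in [12, (2.18)] contains $1/(\bar\alpha-\alpha)$ and so is unbounded as $\alpha\to\bar\alpha$. The constants below do not depend on $n$.

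**Theorem 2.9.** *Assume the hypotheses of Theorem 2.1(A), and let $\theta_n=\|\Gamma_nf(w_n)\|/\eta(\alpha_n)$.*

(i) *For all $n,j\ge0$, we have $\|\sigma-w_{n+j}\|\le\theta_n^{3^j}(\bar\alpha-\alpha_{n+j})$.*

(ii) *Suppose that $g'(\bar\alpha)<0$. Put $A=g''(\bar\alpha)/|g'(\bar\alpha)|$ and $C=D^-g''(\bar\alpha)/|g'(\bar\alpha)|$. Then*
$$\|\sigma-w_{n+1}\|\le\left(\tfrac35A^2+\tfrac16C\right)\|\sigma-w_n\|^3\qquad(n\ge0),\tag{2.15}$$
$$\|\sigma-w_{n+1}\|\le\left(\left(\tfrac12-S_2\right)A^2+\tfrac16C+o(1)\right)\|\sigma-w_n\|^3\qquad(n\to\infty).\tag{2.16}$$

(iii) *Every $g$ satisfying I–III is a majorant of a real function for which (i) is an equality and, if $g'(\bar\alpha)<0$, the constant in (2.16) is attained in the limit.*

**Proof.** Part (i) follows by summing (2.14).

For (ii), use the notation of Lemma 2.4 at $w=w_n$ and $\alpha=\alpha_n$. Put $L=L_f(w_n)$, $e=\sigma-w_n$ and $z=e-u$. Then $\|e\|\le\varepsilon$. Taking $d=e$ in (2.5) and (1.7) gives $z=\frac12M(e,e)+E(e)$ and
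$$\sigma-w_{n+1}=P(L)u+(I-L)^{-1}\big[\tfrac12M(z,z)+E(e)\big].\tag{2.17}$$
Let $\kappa=b\varepsilon+R'(\varepsilon)=1-g'(\bar\alpha)/g'(\alpha)<1$. For $0\le s\le\varepsilon$, condition II and Lemma 1.1(iii) give
$$b+R''(s)\le(1-\kappa)A,\qquad R(s)\le\tfrac16(1-\kappa)Cs^3.$$
Together with (2.3), these yield
$$\|z\|\le\tfrac\kappa2\|e\|,\qquad\|z\|\le\tfrac12(1-\kappa)A\|e\|^2,\qquad\|u\|\le\left(1+\tfrac\kappa2\right)\|e\|.$$
Also $\|L\|\le(1-\kappa)A\|u\|$ and $\|L\|\le\ell\le\kappa$. Since $P(t)\le t^2/(2(1-t))$, identity (2.17) gives
$$\|\sigma-w_{n+1}\|\le\Big[\tfrac12(1-\kappa)\left(1+\tfrac\kappa2\right)^3A^2+\tfrac18\kappa(1-\kappa)A^2+\tfrac16C\Big]\|e\|^3.$$
On $[0,1]$, the function $(1-\kappa)(1+\frac\kappa2)^3$ is largest at $\kappa=\frac14$, where it is less than $\frac98$. As $\frac9{16}+\frac1{32}<\frac35$, we obtain (2.15). As $n\to\infty$ we have $\kappa\to0$, and using $P(t)=(\frac12-S_2)t^2+O(t^3)$ in the same estimate gives (2.16).

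For (iii), let $f=g$ on $[0,\wp)$, extended to the negative axis by its quadratic Taylor polynomial at $0$. Then $f''(w)=g''(w_+)$, and Lemma 1.1(i) gives (1.4) with $w_0=0$. Here $w_n=\alpha_n$ and $\theta_n=1$. If $g'(\bar\alpha)<0$, then $\eta/\varepsilon\to1$, $b\to A$ and $R(\varepsilon)/\varepsilon^3\to C/6$ as $\alpha\uparrow\bar\alpha$. The last claim now follows from (2.4). □

When (1.6) fails, convergence can be restored by requiring a smaller initial residual. Define
$$\Delta(t)=\sum_{m\ge2}\operatorname{dist}\left(S_m,[0,\tfrac12]\right)t^m\in[0,\infty],\qquad t\ge0.$$

**Theorem 2.10.** *Let the $S_m$ be arbitrary real numbers with $r>0$, and let $g$ be a majorant of $f$ at $w_0$. Suppose that $\|\Gamma_0f(w_0)\|\le\theta g(0)$, where $\theta>0$ and*
$$\theta+\tfrac{16}5\Delta(\theta/2)\le1.\tag{2.18}$$
*Then (1.2) is well defined, lies in $B(w_0,\bar\alpha)$ and converges to a solution of (1.1).*

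Condition (2.18) holds for all small $\theta$. It holds for $\theta=1$ exactly when (1.6) does.

**Proof.** Write $\Delta=\Delta(\theta/2)$, so that $2\Delta\le\frac58(1-\theta)$. Call a pair $(w,t)$ *good* if
$$\|w-w_0\|\le t<\bar\alpha,\qquad\|f'(w)^{-1}f(w)\|\le\theta\eta(t).$$
The pair $(w_0,0)$ is good. Given a good pair, put $h=g-(1-\theta)g(t)$. Then $h(t)=\theta g(t)$, and $h$ satisfies I–III with its least zero in $(t,\bar\alpha]$.

Replace each $S_m$ by the nearest point of $[0,\frac12]$. Let $\tilde w$ and $\tilde t$ be the results of one step of this modified method, applied to $f$ at $w$ and to $h$ at $t$. Lemmas 2.3 and 2.5 for $h$, and the convexity of $h$, give
$$\|\tilde w-w\|\le\tilde t-t,\qquad\|f'(\tilde w)^{-1}f(\tilde w)\|\le\frac{h(\tilde t)}{|g'(\tilde t)|},\qquad0<h(\tilde t)\le\tfrac38h(t).$$
Since $\|L_f(w)\|\le\theta/2$ and $\Delta<\infty$, the true successor $w^+$ is defined, and
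$$\|w^+-\tilde w\|\le\delta:=\Delta h(t)/|g'(t)|.$$
Put $t^+=\tilde t+\delta$. We have $\delta|g'(\tilde t)|\le\Delta h(t)\le(1-\theta)g(t)<g(\tilde t)$. Hence $\delta<\eta(\tilde t)$ and $t^+<\bar\alpha$.

Apply Lemma 2.4 at $(\tilde w,\tilde t)$ with $d=w^+-\tilde w$. Comparing (2.5) with (2.2), and likewise their derivatives, we get
$$\|f'(\tilde w)^{-1}f(w^+)\|\le\frac{h(t^+)}{|g'(\tilde t)|}+2\delta,\qquad\|I-f'(\tilde w)^{-1}f'(w^+)\|\le1-\frac{g'(t^+)}{g'(\tilde t)}.$$
By Banach's lemma and $h(t^+)\le\frac38h(t)$,
$$\begin{aligned}|g'(t^+)|\,\|f'(w^+)^{-1}f(w^+)\|&\le h(t^+)+2\Delta h(t)\\&\le\theta h(t^+)+(1-\theta)\left(\tfrac38+\tfrac58\right)h(t)=\theta g(t^+).\end{aligned}$$
Thus $(w^+,t^+)$ is good. Moreover, both $\|w^+-w\|$ and $\|f'(w)^{-1}f(w)\|$ are at most $t^+-t$.

Iterating, we obtain an increasing sequence $t_n<\bar\alpha$ whose increments bound $\|w_{n+1}-w_n\|$ and $\|\Gamma_nf(w_n)\|$. The conclusion follows as in Theorem 2.1(A). □

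For strict majorants, the next statement is due to Ling and Xu [14]. We include the classical argument (cf. [11]) to cover double zeros.

**Theorem 2.11.** *Let $g$ be a majorant of $f$ at $w_0$, and let $\rho=\sup\{\alpha\in[\bar\alpha,\wp):g(\alpha)\le0\}$. Then $f$ has exactly one zero in $\bar B(w_0,\bar\alpha)\cup B(w_0,\rho)$.*

**Proof.** Existence follows from Theorem 2.1(A) for Chebyshev's method. Put $T(w)=w-\Gamma_0f(w)$ and $G(t)=t+g(t)$. By (2.6),
$$\|T(v)-T(w)\|\le G(t')-G(t)\quad\text{if }\|w-w_0\|\le t,\ \|v-w\|\le t'-t,\ t'<\wp.$$
In particular, $\|T(v)-w_0\|\le G(\|v-w_0\|)$. So a zero $v$ in the stated set satisfies $g(\|v-w_0\|)\ge0$. By strict convexity, $g<0$ on $(\bar\alpha,\rho)$, and hence $\|v-w_0\|\le\bar\alpha$.

The sequence $t_0=0$, $t_{k+1}=G(t_k)$ increases to $\bar\alpha$. By induction, $\|T^k(w_0)-w_0\|\le t_k$ and $\|v-T^k(w_0)\|\le\bar\alpha-t_k$. Therefore $v=\lim T^k(w_0)$. □

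## 3. Special cases with examples

We now specialize to the three majorizing functions considered in [12].

### 3.1. Convergence result under Lipschitz condition

Let $\beta>0$, and let $\varrho,\mu\ge0$ be not both zero. As in [7, 14], put
$$g(\alpha)=\beta-\alpha+\frac\varrho2\alpha^2+\frac\mu6\alpha^3,\qquad r_1=\frac2{\varrho+\sqrt{\varrho^2+2\mu}},\qquad\beta^*=\frac{2(\varrho+2\sqrt{\varrho^2+2\mu})}{3(\varrho+\sqrt{\varrho^2+2\mu})^2}.$$
The minimum of $g$ on $[0,\infty)$ is $g(r_1)=\beta-\beta^*$.

**Theorem 3.1.** *Let $\beta\le\beta^*$, and let $\wp$ exceed the least positive zero $\bar\alpha$ of $g$. Suppose that $B(w_0,\wp)\subseteq\Omega$ and that, for $v,w$ in this ball,*
$$\|\Gamma_0f(w_0)\|\le\beta,\qquad\|\Gamma_0f''(w_0)\|\le\varrho,\qquad\|\Gamma_0[f''(v)-f''(w)]\|\le\mu\|v-w\|.\tag{3.1}$$
*If (1.6) holds, then so do the conclusions of Theorem 2.1(A), and the convergence is Q-cubic when $\beta<\beta^*$. If (1.6) fails, there are data satisfying these hypotheses, with $\beta<\beta^*$, for which an iterate leaves $\Omega$.*

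**Proof.** The polynomial $g$ is a majorant, and $g'(\bar\alpha)<0$ when $\beta<\beta^*$. Apply Theorems 2.1(A) and 2.9. For the converse, restrict the operator of (B1) to $\Omega=B(0,\tau)$, with $\tau$ as in the proof of (B2), and take $\wp=\tau$. □

The bound $\beta^*$ cannot be raised. For $\beta>\beta^*$, the real function $\beta-w+\frac\varrho2w^2+\frac\mu6w_+^3$ satisfies (3.1) at $w_0=0$ and has no zero.

**Example 3.2.** Let $f(w)=w-\frac12v-\frac12M(w,w)$ and $w_0=0$, where $\|v\|\le1$ and $M$ is a symmetric bilinear map of norm at most $1$. Then $g(\alpha)=\frac12(1-\alpha)^2$ is a majorant with a double zero, and $L_g\equiv\frac12$. Under (1.6),
$$\|\sigma-w_n\|\le\Big(\frac38-\sum_{m\ge2}\frac{S_m}{2^{m+1}}\Big)^n,$$
with equality in the scalar case $v=1$, $M(w,w)=w^2$. So Chebyshev's method attains the factor $\frac38$ in (2.1). The choice $H(t)=1+\frac t{2(1-t^2)}$ has the nonmonotone parameters $0,\frac12,0,\frac12,\dots$ and gives the bound $3^{-n}$.

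**Example 3.3.** For $H(t)=1+\frac t2+\lambda t^2$, condition (1.6) means $0\le\lambda\le\frac12$. For the Chebyshev–Halley family $H(t)=1+\frac t{2(1-\lambda t)}$, it means $0\le\lambda\le1$. Euler's irrational method has
$$H(t)=\frac2{1+\sqrt{1-2t}}=1+\frac t2+\frac{t^2}2+\frac{5t^3}8+\cdots.$$
Since $S_3>\frac12$, it can cycle in dimension $6$ under a strict majorant. All its parameters are at least $\frac12$, so $\Delta(t)=H(t)-1-\frac t{2(1-t)}$ and $\Delta(0.4)<0.05$. Thus (2.18) holds with $\theta=0.8$. Applying Theorem 2.10 with $g(0)=\beta^*$ shows that this method converges under (3.1) whenever $\wp>r_1$ and $\beta\le0.8\beta^*$.

### 3.2. Convergence result under Smale's condition

Here we use Wang's majorizing function [16], $g(\alpha)=\beta-\alpha+\gamma\alpha^2/(1-\gamma\alpha)$, with $\beta,\gamma>0$.

**Theorem 3.4.** *Assume (1.6). Let $f$ be of class $C^3$ on $B(w_0,1/\gamma)\subseteq\Omega$, with $\|\Gamma_0f(w_0)\|\le\beta$, $\|\Gamma_0f''(w_0)\|\le2\gamma$ and*
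$$\|\Gamma_0f'''(w)\|\le\frac{6\gamma^2}{(1-\gamma\|w-w_0\|)^4}$$
*on that ball. If $\beta\gamma\le3-2\sqrt2$, the conclusions of Theorem 2.1(A) hold with*
$$\bar\alpha=\frac{1+\beta\gamma-\sqrt{(1+\beta\gamma)^2-8\beta\gamma}}{4\gamma}.$$
*The convergence is Q-cubic if $\beta\gamma<3-2\sqrt2$.*

**Proof.** The bound on $f'''$ equals $g'''(\|w-w_0\|)$. Integrating it along a segment gives (1.4). The number $\bar\alpha$ is the least zero of $g$, and it is simple when $\beta\gamma<3-2\sqrt2$. Apply Theorems 2.1(A) and 2.9. □

### 3.3. Convergence result under a Nesterov–Nemirovskii-type condition

Let $g(\alpha)=\beta-\alpha+\mu\alpha^2/(1-\alpha)$ on $[0,1)$, with $\beta,\mu>0$. Conditions (1.4) and (1.5) for a gradient are then (3.25) and (3.26) of [12]. We take them as hypotheses and do not derive them from self-concordance.

**Theorem 3.5.** *Assume (1.6). Let $\varphi$ be a $C^3$ function on an open subset of $\mathbb R^k$, with positive definite Hessian at $w_0$, and use the norm defined by a positive multiple of this Hessian. Suppose that $f=\varphi'$ is defined on $B(w_0,1)$ and satisfies (1.4) and (1.5) for this $g$. If*
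$$\beta\le1+2\mu-2\sqrt{\mu+\mu^2},$$
*then (1.2) converges to a critical point of $\varphi$. The convergence is Q-cubic if the inequality is strict.*

**Proof.** The zeros of $g$ are those of $(1+\mu)\alpha^2-(1+\beta)\alpha+\beta$. Under the stated bound they are real, and the smaller lies in $(0,1)$. It is simple when the inequality is strict. Apply Theorems 2.1(A) and 2.9. □

## 4. Conclusion

A member of the MNL family converges for every operator that has a majorant, in every Banach space, exactly when all its parameters lie in $[0,\frac12]$. The answer is the same if only strict majorants are allowed. In this range the majorizing sequence gives attained error bounds, even at a double zero, and at a simple zero the convergence is Q-cubic with the sharp asymptotic constant (2.16). Outside this range the method can cycle in finite dimension, but it still converges under the residual restriction (2.18). We do not claim that the constant $\frac{16}5$ in that restriction is optimal.
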